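\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Unknown I.I.D.\ Prophets in Small Space:\\
A Sharp Threshold and a Trade-Off Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gambler reads samples from an unknown distribution on $w$-bit integers, and then has to select one of $n$ further draws online. Correa, D\"utting, Fischer, Schewior, and Ziliotto (2020) introduced streaming algorithms for this problem and obtained a constant fraction of the expected maximum with $O(w+\log n)$ bits. We ask how far this can be reduced, counting the bits retained from one item to the next.

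Fix a guarantee $\alpha$ strictly between $0$ and the Hill--Kertz constant $\alpha^*\approx0.745$. If $n$ is sufficiently large and at least $\sqrt w$, then $\log_2w\pm O_\alpha(1)$ bits are necessary and sufficient. A constant number of bits thus separates a guarantee near zero from one near $\alpha^*$. If instead $n\to\infty$ and $\log n=o(\log w)$, the answer is $(c(\alpha)+o(1))\log_2w$, for an explicit function $c$ that increases from $0$ to $1$. The lower bounds hold for any number of samples. They rest on a discrete form of the Stein--Weiss estimate for the Hilbert transform of a set.
\end{abstract}

\section{Introduction}

In the i.i.d.\ prophet problem, a gambler sees independent draws $X_1,\dots,X_n$ from one distribution and may keep a single draw, at the moment it appears. A stopping rule has guarantee $\alpha$ if its expected reward is always at least $\alpha\cdot\E[\max_tX_t]$. The problem is a standard model for selling an item at posted prices. When the distribution is known, the best guarantee valid for all $n$ is $\alpha^*\approx0.745$ \cite{HK,Kertz,CFHOV}, the solution of $T(\alpha)=1$ for
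\[
T(\alpha)=\int_0^1\frac{\mathrm{d}z}{z(1-\ln z)+1/\alpha-1}.
\]
When it is unknown the constant drops to $1/e$ \cite{CDFS}, but $O_\eps(n)$ samples bring it back to $\alpha^*-\eps$ \cite{RWW}.

Correa, D\"utting, Fischer, Schewior, and Ziliotto \cite{Source} pointed out that a seller may have too much data to store, and began the study of stopping rules in the streaming model. They showed that their maximum-of-random-subset (MRS) algorithms, which achieve $0.648$ with $n$ samples and about $0.653$ at best, lose only $\eps$ when restricted to $O_\eps(1)$ stored values and $O_\eps(\log n)$ further bits. For $w$-bit values this is $O_\eps(w+\log n)$ bits. They proved no lower bound on space, and asked whether streaming rules are weaker than rules with access to the whole past.

\subsection{Our Contribution}

We determine how much memory a given guarantee requires, both for streams that are long and for streams that are short compared to the word length. Throughout, $\log$ has base $2$. Let
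\[
m(\alpha)=1+\alpha-T(\alpha)\qquad\text{and}\qquad c(\alpha)=\frac{\alpha}{m(\alpha)}.
\]
Let $s(\alpha,n,w)$ be the least number of bits with which a streaming rule achieves guarantee $\alpha$ on $w$-bit values, given as many samples as it likes. We count all memory retained between items, including counters and random seeds. We do not count the scratch space used to process one item or to toss a biased coin.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,\alpha^*)$.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that $|s(\alpha,n,w)-\log w|\le C$ whenever $n\ge\max\{C,\sqrt w\}$.
\item[(ii)] If $n\to\infty$ and $\log n=o(\log w)$, then $s(\alpha,n,w)=(c(\alpha)+o(1))\log w$.
\end{enumerate}
\end{theorem}

The quantity $\log w$ is the length of the exponent of a value written in floating point. On long streams the gambler needs room for one whole exponent even to achieve $0.01$, and needs only a constant number of further bits to achieve $0.74$. On short streams a fraction $c(\alpha)$ of an exponent is the right amount; see Table~\ref{tab:c}.

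\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\toprule
$\alpha$ & $1/e$ & $1/2$ & $1-1/e$ & $0.7$ & $\alpha^*$\\
\midrule
$c(\alpha)$ & $0.38$ & $0.55$ & $0.75$ & $0.89$ & $1$\\
\bottomrule
\end{tabular}
\caption{The leading constant in Theorem~\ref{thm:main}(ii), rounded.}\label{tab:c}
\end{table}

\paragraph{Lower Bounds.}
Our main contribution is Theorem~\ref{thm:lower}, which contains both lower bounds. A variant holds for rules that are given a clock and a random seed for free. The hard distribution has three parts. \emph{Ordinary} items lie at an unknown scale $\theta$. Rare \emph{jackpots} lie above that scale and carry a constant share of the expected maximum. Frequent and nearly worthless \emph{decoys} lie below it.

A memory state is useful only if it accepts jackpots and rejects decoys. If both are spread harmonically around $\theta$, the difference between the two acceptance rates is essentially a Hilbert transform evaluated at $\theta$. The Hilbert transform of a $[0,1]$-valued function has exponential tails, so one state is useful for few scales. The exact rate in this tail bound gives the exact fraction of the jackpots that a rule can recognize. A rule can make up for missed jackpots by stopping later, but guarantee $\alpha$ on the ordinary items lets it wait only a fraction $m(\alpha)$ of the horizon on average. It must therefore recognize a fraction $\alpha/m(\alpha)$.

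\paragraph{Matching Algorithms.}
Theorem~\ref{thm:long} implements a class of threshold rules in $\log w+O(1)$ bits, for large $n$, with an arbitrarily small loss and no additional samples. It applies to the guarantees of \cite{Source}. It also yields $\alpha^*-\eps$ from $O_\eps(n)$ samples, so streaming does not keep the gambler away from $\alpha^*$. Theorem~\ref{thm:short} achieves guarantee $\alpha<\alpha^*$ for large $n$ with $O(n)$ samples and $(c(\alpha)+\eps)\log w+O(\log n)$ bits.

Between the two regimes of Theorem~\ref{thm:main}, our bounds place $s(\alpha,n,w)$ between $(c(\alpha)-\eps)\log w-O(1)$ and $\log w+O(1)$ for all large $n$. We do not determine the leading constant there.

\subsection{Further Related Work}

\paragraph{Prophet Inequalities with Limited Information.}
Guarantees from linearly many samples were improved in \cite{CCES}. A second question of \cite{Source}, on a small number of candidate distributions, was answered up to logarithmic factors by Fischer and Schewior \cite{FS}. Other work limits the number of thresholds \cite{PST} or the statistics given to the gambler \cite{Mean}. We are not aware of an earlier space lower bound for the problem, or of an earlier algorithm with $o(w+\log n)$ bits.

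Our two lemmas on waiting extend the classical analysis of $\alpha^*$. Lemma~\ref{lem:wait} adapts the extremal instances of Hill and Kertz \cite{HK,Kertz}, in which a rare prize acts as a reward for waiting; see \cite{Singhal} for a recent systematic use of this view. Lemma~\ref{lem:patient} adapts the quantile rules of \cite{CFHOV} and estimates quantiles by order statistics as in \cite{RWW}.

\paragraph{Memory and Communication.}
Statistical decisions with finitely many states go back to Hellman and Cover \cite{HC}; see \cite{BOS} for a survey. Separating jackpots from decoys resembles the Greater-Than problem, whose one-way communication complexity on $[L]$ is $\Omega(\log L)$ \cite{MNSW}. This suggests the order $\log w$, but gives neither of the precise statements in Theorem~\ref{thm:main}. Srinivasan and Yehudayoff \cite{SY} used the Hilbert matrix to determine the discrepancy of Greater-Than. The tail bound we need is a discrete version of a theorem of Stein and Weiss \cite{SW}, and we derive it in the classical way from Boole's identity \cite{Boole,Loomis}. Our algorithms use probabilistic counting in the spirit of Morris \cite{Morris}, the fingerprints of Karp and Rabin \cite{KR}, and Nisan's idea of comparing numbers through hashed prefixes \cite{Nisan}.

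\section{Preliminaries}

\paragraph{Streams and Guarantees.}
Let $w\ge2$ and $[j]=\{1,\dots,j\}$. A stream consists of $k$ \emph{samples} followed by $n$ \emph{values} $X_1,\dots,X_n$. All these \emph{items} are independent draws from an unknown distribution $F$ on $\{0,\dots,2^w-1\}$. We write $\tau$ for the index of the accepted value, with $\tau=\infty$ and reward zero if there is none. Let $\OPT=\E[\max_tX_t]$. A rule has \emph{guarantee} $\alpha$ if $\E[X_\tau]\ge\alpha\,\OPT$ for every $F$. The expected maximum of $j$ draws is nondecreasing and concave in $j\ge0$, so
\begin{equation}\label{eq:concave}
\min\{1,j/n\}\,\OPT\le\E[\text{maximum of $j$ draws}]\le\max\{1,j/n\}\,\OPT.
\end{equation}

\paragraph{Streaming Rules.}
A \emph{streaming rule with $s$ bits} has at most $2^s$ states and starts in a possibly random state. It reads the items in order and is told for each whether it is a sample or a value. It then moves to a new state or, for a value, may accept. The probabilities of these actions depend only on the state, the item, and its kind. The rule may be designed with knowledge of $n$, $k$, and $w$. In an \emph{assisted} rule, the probabilities may also depend on the position in the stream and on a random seed of unlimited length, drawn independently of the stream.

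\paragraph{The Trade-Off Curve.}
For $\alpha\in(0,\alpha^*]$ and $q\ge0$ let
\[
y(q)=1-\alpha+\alpha(1+q)e^{-q}.
\]
Then $y(0)=1$ and $y'(q)=-\alpha qe^{-q}$, and substituting $z=e^{-q}$ gives
\[
T(\alpha)=\int_0^\infty\frac{\alpha e^{-q}}{y(q)}\dd q\le1.
\]
The difference $T(\alpha)-\alpha=\int_0^\infty\alpha e^{-q}(1/y(q)-1)\dd q$ increases with $\alpha$. Hence $m$ decreases from $1$ to $\alpha^*$, and $c$ increases continuously from $0$ to $1$. We omit the argument $\alpha$ when it is clear.

\section{Lower Bounds on Memory}

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,\alpha^*]$ and $0<\eps<c(\alpha)$. There is a constant $C$ such that for all $n\ge C$, $w\ge2$, and $k\ge0$, every streaming rule with $s$ bits and guarantee $\alpha$ satisfies
\[
s\ge h+(c(\alpha)-\eps)(\log w-h)-C,\qquad\text{where }h=\min\{2\log n,\log w\}.
\]
For assisted rules the same holds with $h=\min\{\log n,\log w\}$.
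\end{theorem}

Section~\ref{sec:struct} introduces the parts of the hard distribution and proves the tail bound. Section~\ref{sec:warm} illustrates their use with a weaker bound that holds for every $n$. Section~\ref{sec:proof} proves the theorem.

\subsection{Definitions and Structural Lemma}\label{sec:struct}

Let $\omega_j=\ln(1+1/j)$, so that $\omega_1+\dots+\omega_j=\ln(j+1)$. For a finitely supported $f:\mathbb Z\to[0,1]$ put $\|f\|=\sum_xf(x)$ and
\[
f^+(\theta)=\sum_{j\ge1}\omega_jf(\theta+j),\qquad f^-(\theta)=\sum_{j\ge1}\omega_jf(\theta-1-j).
\]

\begin{lemma}\label{lem:boole}
For $z\ge4$, at most $400e^{-z}\|f\|$ integers $\theta$ satisfy $f^+(\theta)-f^-(\theta)\ge z$.
\end{lemma}

\begin{proof}
Assume $f\ne0$ and consider the rational function
\[
\Pi(u)=\prod_{x:f(x)>0}\frac{x+f(x)-u}{x-u}=\prod_i\frac{b_i-u}{a_i-u}.
\]
Here the disjoint intervals $[a_i,b_i]$ are obtained by merging those intervals $[x,x+f(x)]$ that touch. In partial fractions, $\Pi(u)-1=\sum_ip_i/(a_i-u)$ with
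\[
p_i=(b_i-a_i)\prod_{j\ne i}\frac{b_j-a_i}{a_j-a_i}>0.
\]
Expanding at infinity gives $\sum_ip_i=\sum_i(b_i-a_i)=\|f\|$.

Let $\lambda>0$. Since $\Pi$ increases between its poles, the set $\{\Pi-1\ge\lambda\}$ is a union of intervals $[z_i,a_i)$, one for each pole. The $z_i$ are the roots of $\lambda\prod_i(u-a_i)+\sum_ip_i\prod_{j\ne i}(u-a_j)$, so Vieta's formula gives $\sum_i(a_i-z_i)=\|f\|/\lambda$. This is Boole's identity. Together with its mirror image, it shows that $\{|\Pi-1|\ge\lambda\}$ has measure $2\|f\|/\lambda$.

Now let $\theta$ be as in the statement, and let $u=\theta+v$ with $v\in(1/2,1)$ and $|v-f(\theta)|\ge1/8$. These points $u$ have measure at least $1/4$. The factor of $\Pi(u)$ for $x=\theta$ has absolute value at least $1/8$, and the factor for $x=\theta-1$ is at least $1/3$. For $j\ge1$, Bernoulli's inequality bounds the factors for $x=\theta+j$ and $x=\theta-1-j$, respectively, by
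\[
1+\frac{f(x)}{j-v}\ge\Bigl(1+\frac1j\Bigr)^{f(x)}=e^{\omega_jf(x)},\qquad
1-\frac{f(x)}{j+1+v}\ge\Bigl(1-\frac1{j+1}\Bigr)^{f(x)}=e^{-\omega_jf(x)}.
\]
Thus $|\Pi(u)|\ge e^z/24$, and so $|\Pi(u)-1|\ge e^z/48$. Different $\theta$ give disjoint sets of points $u$, so there are at most $4\cdot96e^{-z}\|f\|$ such $\theta$.
\end{proof}

\paragraph{Scales and Profiles.}
Given an integer $D\ge1$, let $L=\lfloor(w-1)/D\rfloor$. We identify the \emph{scale} $x\in[L]$ with the item $u_x=2^{Dx}$. Let $\Theta$ be the set of integers in $[L/4,3L/4]$. We will always have $L$ large, so that $|\Theta|\ge L/3$ and $\min\Theta\ge3$.

The \emph{profile} of a state is the function $f$ that maps $x\in[L]$ to the probability of accepting the value $u_x$ in that state, and is zero outside $[L]$. For an assisted rule it also depends on the position and the seed. Let $f_t$ be the profile in force when $X_t$ arrives. Note that $X_t$ is independent of the pair $(f_t,\one\{\tau\ge t\})$. Once $\theta\in\Theta$ is chosen, we measure rewards in units of $u_\theta$.

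\paragraph{Jackpots.}
Fix $R>0$ and an integer $1\le\Delta\le L/4$, and let $\mu_j=\omega_j/\ln(\Delta+1)$. For each $j\in[\Delta]$, an item is the jackpot $u_{\theta+j}$ with probability $R\mu_j2^{-Dj}/n$. The expected number of jackpots among the values is at most $R2^{-D}$. Outcomes with exactly one jackpot therefore contribute at least $R(1-R2^{-D})$ to $\OPT$. The gambler's expected reward from jackpots is
\begin{equation}\label{eq:jackpot}
\frac Rn\sum_{t=1}^n\E\bigl[\one\{\tau\ge t\}\,\gamma_\theta(f_t)\bigr],\qquad\text{where }\gamma_\theta(f)=\sum_{j=1}^\Delta\mu_jf(\theta+j)\in[0,1].
\end{equation}

\paragraph{Decoys.}
For a measure $\nu$ on $[\theta-1]$ write $\langle\nu,f\rangle=\sum_x\nu(x)f(x)$. Suppose an item is the decoy $u_x$ with probability $p\,\nu(x)$. Decoys contribute at most $2^{-D}$ to the reward. Because the gambler stops at most once,
\begin{equation}\label{eq:decoy}
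\sum_{t=1}^n\E\bigl[\one\{\tau\ge t\}\,\langle\nu,f_t\rangle\bigr]\le1/p.
\end{equation}
The \emph{harmonic} distribution $\nu_\theta$ gives mass $\omega_j/\ln(\theta-1)$ to $\theta-1-j$, for $j\in[\theta-2]$. Every profile satisfies
\begin{equation}\label{eq:link}
f^+(\theta)\ge\gamma_\theta(f)\ln(\Delta+1)\qquad\text{and}\qquad f^-(\theta)\le\langle\nu_\theta,f\rangle\ln L.
\end{equation}

\subsection{Warm-Up: Jackpots and Decoys Only}\label{sec:warm}

Accepting the first value has guarantee $1/n$. The next result shows that, for fixed $n$, a rule with $o(\log w)$ bits does no better in the limit.

\begin{proposition}
The guarantee of an assisted rule with $s$ bits is at most $1/n+s/\log w+o(1)$ as $w\to\infty$, uniformly in $n$, $k$, and $s$.
\end{proposition}

\begin{proof}
We may assume $s\le\log w$. Take $D=\lceil\log\log w\rceil$, $\Delta=\lfloor L/4\rfloor$, and $R=1$. For a given seed and step $t$, let $M_t(\theta)$ be the maximum of zero and of $f^+(\theta)-f^-(\theta)$ over the profiles of all states. By Lemma~\ref{lem:boole}, for $z\ge4$ we have $M_t(\theta)\ge z$ for at most a $1200\cdot2^se^{-z}$ fraction of $\Theta$. The average of $M_t$ over $\Theta$ is therefore at most $s\ln2+O(1)$. Choose $\theta$ such that $\frac1n\sum_t\E[M_t(\theta)]$ obeys the same bound, where the expectation is over the seed.

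Let $F$ consist of the jackpots and, with the remaining probability $p\ge1-2^{-D}$, of harmonic decoys. By \eqref{eq:jackpot}--\eqref{eq:link} the reward is at most
\[
2^{-D}+\frac{(\ln L)/(pn)+s\ln2+O(1)}{\ln(\Delta+1)}=\frac1n+\frac s{\log w}+o(1),
\]
whereas $\OPT\ge1-2^{-D}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof}

We add two ingredients. Ordinary items make waiting expensive, and two further kinds of decoys exploit the length of the stream.

\subsubsection{The Price of Waiting}

Define
\[
\xi(q)=\int_q^\infty\frac{\alpha e^{-z}}{y(z)^2}\dd z\qquad\text{and}\qquad P=\int_0^\infty\xi(q)e^{-q}\dd q.
\]

\begin{lemma}\label{lem:wait}
Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Put $Y_t=\xi(nU_t)$ and $Y_\infty=0$. Every stopping time $\tau$ for $U_1,\dots,U_n$, possibly using independent randomness, satisfies
\[
\E[Y_\tau]+\frac1n\E[\min\{\tau,n\}]\le\alpha P+m+o(1)
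\]
as $n\to\infty$, uniformly in $\tau$.
\end{lemma}

\begin{proof}
For $v\ge0$ let $\psi(v)=\int_0^\infty(\xi(q)-v)_+\dd q$. This function is bounded and uniformly continuous, and it vanishes for $v\ge\xi(0)$. The derivative of $\psi(\xi(q))$ is $-q\xi'(q)=(1/y)'(q)$, so $1+\psi(\xi(q))=1/y(q)$.

By backward induction, the left-hand side of the claim is at most $W_n$, where $W_0=0$ and
\[
W_{i+1}=W_i+\frac1n+\E[(Y_1-W_i)_+]\le W_i+\frac{1+\psi(W_i)}n.
\]
Let $\Phi(v)=\int_0^v(1+\psi(z))^{-1}\dd z$. Uniform continuity gives $\Phi(W_{i+1})-\Phi(W_i)\le(1+o(1))/n$ uniformly in $i$, and hence $\Phi(W_n)\le1+o(1)$. Substituting $z=\xi(q)$ shows that $\Phi(\xi(0))=T\le1$, and $\Phi$ has slope one beyond $\xi(0)$. Thus $W_n\le\xi(0)+1-T+o(1)$.

Integration by parts gives $P=\int_0^\infty(1-e^{-q})\alpha e^{-q}y(q)^{-2}\dd q$. Therefore
\[
\xi(0)-\alpha P=\alpha\int_0^\infty\frac{e^{-q}(1-\alpha+\alpha e^{-q})}{y(q)^2}\dd q
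=\alpha\Bigl[-\frac{e^{-q}}{y(q)}\Bigr]_0^\infty=\alpha.
\]
The claim follows because $\alpha+1-T=m$.
\end{proof}

\subsubsection{Choosing the Scale}

We fix the constants
\[
c_1=c-\frac\eps2,\qquad c_2=c-\eps,\qquad R=\frac1{c_1},\qquad\delta=\frac{\alpha R-m}7,\qquad\Lambda=\frac{4R}\delta.
\]
Here $\delta>0$ because $c_1<c=\alpha/m$. Choose $D$ such that $2^D>\xi(0)$ and $2^{-D}(1+R\xi(0)+R^2)\le\delta$. These and all later constants in this section depend only on $\alpha$ and $\eps$. We may assume that $n$ and $w$ are large, since for bounded $w$ the theorem holds with a large enough $C$.

Let $\kappa=2$ for streaming rules and $\kappa=1$ for assisted rules, and set
\[
\Delta=\max\{1,\lfloor L/(4n^\kappa)\rfloor\},\qquad\text{so that}\quad L\le8n^\kappa\Delta.
\]
Let $\nu'_\theta$ be the uniform distribution on $[\theta-1]$.

\begin{definition}
A profile $f$ \emph{suits} $\theta\in\Theta$ if $\gamma_\theta(f)\ge c_1$, $\langle\nu_\theta,f\rangle\le\Lambda/n$, and $\langle\nu'_\theta,f\rangle\le\Lambda/n$.
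\end{definition}

\begin{lemma}\label{lem:count}
There are constants $C_1,C_2$ such that the following holds for large $n$. If $f$ suits every member of a set $\Theta'\subseteq\Theta$ with minimum $a$ and maximum $b$, then
\[
|\Theta'|\le C_1\Delta^{-c_2}\sum_{x=a+1}^{b+\Delta}f(x)\le C_2n^{\kappa-1}\Delta^{1-c_2}.
\]
\end{lemma}

\begin{proof}
Let $\tilde f$ equal $f$ on $(a,b+\Delta]$ and zero elsewhere. For $\theta\in\Theta'$ we have $\gamma_\theta(\tilde f)=\gamma_\theta(f)$ and $\tilde f^-(\theta)\le f^-(\theta)$. By \eqref{eq:link}, for large $n$,
\[
\tilde f^+(\theta)-\tilde f^-(\theta)\ge c_1\ln\Delta-\frac\Lambda n\bigl(\ln\Delta+\ln(8n^2)\bigr)\ge c_2\ln\Delta-1.
\]
If $c_2\ln\Delta\ge5$, the first inequality follows from Lemma~\ref{lem:boole}. Otherwise $\Delta^{c_2}<e^5$, and it follows from $c_1|\Theta'|\le\sum_{\theta\in\mathbb Z}\gamma_\theta(\tilde f)=\|\tilde f\|$. For the second inequality, $\langle\nu'_b,f\rangle\le\Lambda/n$ gives
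\[
\|\tilde f\|\le\Lambda L/n+\Delta+1\le(8\Lambda+2)n^{\kappa-1}\Delta.\qedhere
\]
\end{proof}

Given $\theta$ and a third distribution $\nu''$ on $[\theta-1]$, call a profile $f$ \emph{costly} if $\langle\nu_\theta+\nu'_\theta+\nu'',f\rangle>\Lambda/n$. Call it \emph{useful} if it is not costly and $\gamma_\theta(f)\ge c_1$. A useful profile suits $\theta$.

\begin{lemma}\label{lem:scale}
There is a constant $\eta>0$ with the following property. If $2^s\Delta^{1-c_2}\le\eta L$, then $\theta\in\Theta$ and $\nu''$ can be chosen so that, for every $F$,
\[
\frac1n\sum_{t=1}^n\Pr[\tau\ge t\text{ and $f_t$ is useful}]\le\frac\delta R.
\]
\end{lemma}

\begin{proof}
First let the rule be assisted. For every seed and step, Lemma~\ref{lem:count} shows that at most $C_2\eta L$ scales are suited by the profile of some state. Hence there is a $\theta\in\Theta$ for which this happens with probability at most $3C_2\eta$ over the seed and a uniformly random step. It suffices to take $\eta\le\delta/(3C_2R)$ and any $\nu''$.

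Now consider a streaming rule, in which each state $\sigma$ has a single profile $f_\sigma$. We will ensure that no state is useful. Call $(\sigma,\theta)$ a \emph{pair} if $f_\sigma$ suits $\theta$. By Lemma~\ref{lem:count} there are at most $C_2\eta nL$ pairs. For a pair, the scale
\[
x_\sigma=\min\{x:f_\sigma(x)\ge c_1\}
\]
exists and is at most $\theta+\Delta$. Call the pair \emph{early} if $\theta\le x_\sigma$.

The scales that form an early pair with a given $\sigma$ lie in $[x_\sigma-\Delta,x_\sigma]$. By the first inequality of Lemma~\ref{lem:count} there are at most $2C_1\Delta^{1-c_2}$ of them. For small $\eta$, the number of early pairs is thus at most $2C_1\eta L\le L/6$. At least $L/6$ members of $\Theta$ belong to no early pair, and one of them, $\theta$, belongs to at most $6C_2\eta n$ pairs.

Every state $\sigma$ paired with this $\theta$ has $x_\sigma<\theta$. Let $\nu''$ be the law of $x_\sigma$ for a uniformly random such state, or arbitrary if there is none. Each of these states then has
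\[
\langle\nu'',f_\sigma\rangle\ge\frac{c_1}{6C_2\eta n}>\frac\Lambda n
\]
for small $\eta$. All states that suit $\theta$ are therefore costly.
\end{proof}

\subsubsection{The Hard Distribution}

Consider a rule with guarantee $\alpha$, and suppose that $2^s\Delta^{1-c_2}\le\eta L$. Take $\theta$ and $\nu''$ from Lemma~\ref{lem:scale}. We generate an item from a uniform $U\in[0,1]$. If $U\le1/8$, it is the ordinary item $\lfloor u_\theta\,\xi(nU)\rfloor$, which is less than $u_{\theta+1}$. The rest of $[0,1]$ is divided so that the item is a decoy from each of $\nu_\theta,\nu'_\theta,\nu''$ with probability $1/4$, a jackpot with the probabilities of Section~\ref{sec:struct}, and zero otherwise. This is possible for large $n$.

By \eqref{eq:decoy},
\[
\frac1n\sum_{t=1}^n\Pr[\tau\ge t\text{ and $f_t$ is costly}]\le\frac4\Lambda=\frac\delta R.
\]
A profile that is neither costly nor useful has $\gamma_\theta(f)<c_1=1/R$. By \eqref{eq:jackpot} and Lemma~\ref{lem:scale}, the reward from jackpots is thus at most $\E[\min\{\tau,n\}]/n+2\delta$. Decoys contribute at most $\delta$, and ordinary items at most $\E[Y_\tau]$. For large $n$, Lemma~\ref{lem:wait} gives
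\[
\E[X_\tau]\le\alpha P+m+4\delta.
\]

The prophet can take the best ordinary item if there is no jackpot, and the jackpot if there is exactly one. The variable $n\min_tU_t$ has density $(1-q/n)^{n-1}$, so
\[
\OPT\ge\int_0^{n/8}\xi(q)\Bigl(1-\frac qn\Bigr)^{n-1}\dd q-2^{-D}-R2^{-D}\xi(0)+R(1-R2^{-D}).
\]
The two subtracted terms account for rounding and for outcomes with a jackpot. By Fatou's lemma the integral is at least $P-\delta$ for large $n$, and then $\OPT\ge P+R-2\delta$.

The guarantee now implies $\alpha R-m\le6\delta$, which contradicts the choice of $\delta$. Hence $2^s>\eta L/\Delta^{1-c_2}$. Since $\log L\ge\log w-O(1)$ and $\log\Delta\le\log w-h$,
\[
s\ge\log w-(1-c_2)(\log w-h)-O(1)=h+c_2(\log w-h)-O(1).
\]
This proves Theorem~\ref{thm:lower}.\qed

\section{Matching Streaming Rules}

Both of our algorithms compress rules of the following kind, which have no memory restriction. To break ties, each item receives an independent uniform priority in $[0,1]$, and pairs of item and priority are compared lexicographically. The \emph{quantile} of a pair is the probability that a fresh pair exceeds it. The quantiles of the items are independent and uniform.

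\begin{definition}
A rule for $N$ values is \emph{$K$-simple} if it has the following form. For each step $i$ it decides in advance, possibly at random, either to skip that step or to use a rank $r_i\in[K]$ and a set $J_i$ of at least $N/K$ earlier positions of the stream. In the second case it accepts the $i$th value if fewer than $r_i$ items in $J_i$ exceed it.
\end{definition}

\begin{theorem}\label{thm:long}
Let $\beta\ge0$ and $\alpha,\eps>0$. Suppose that for some $K$ and all large $N$ there is a $K$-simple rule for $N$ values with at most $\beta N$ samples and guarantee $\alpha$ for every word length. Then there is a constant $C$ such that, for all $n\ge C$ and $w\ge2$, some streaming rule with at most $\beta n$ samples and $\log w+C$ bits has guarantee $\alpha-\eps$.
\end{theorem}

\begin{theorem}\label{thm:short}
Let $\alpha\in(0,\alpha^*)$ and $\eps>0$. There is a constant $C$ such that, for all $n\ge C$ and $w\ge2$, some streaming rule with at most $Cn$ samples and $(c(\alpha)+\eps)\log w+C\log n$ bits has guarantee $\alpha$.
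\end{theorem}

Theorem~\ref{thm:long} applies with $r_i=1$ to the rules of \cite{Source}. These have asymptotic guarantees $(1+\beta)/e$ for $\beta\le1/(e-1)$, at least $0.648$ for $\beta=1$, and at least $0.653$ for $\beta=1.45$. The first rule is $3$-simple for large $N$. The other two are MRS algorithms whose subsets become small only at the end of the stream. They become $K$-simple when a small final fraction of the values is skipped, which costs arbitrarily little (see the proof of Lemma~4.3 in \cite{Source}).

\subsection{A Patient Rule}

We first show that the trade-off in Lemma~\ref{lem:wait} can be attained.

\begin{lemma}\label{lem:patient}
Let $\alpha\in(0,\alpha^*]$ and $\eps>0$. For some $K$ and all large $n$ there is a $K$-simple rule with at most $Kn$ samples such that, for every distribution,
\[
\E[X_\tau]\ge(\alpha-\eps)\OPT\qquad\text{and}\qquad\E[\min\{\tau,n\}]\ge(m-\eps)n.
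\]
Its ranks are deterministic, and each $J_i$ is the set of all samples.
\end{lemma}

\begin{proof}
Define $g:[0,1)\to[0,\infty)$ to be zero on $[0,1-T]$, and from there on the inverse of
\[
t(q)=1-T+\int_0^q\frac{\alpha e^{-z}}{y(z)}\dd z.
\]
The function $\bar y(t)=y(g(t))$ satisfies $\bar y'=-g\bar y$, so $\bar y(t)=\exp(-\int_0^tg)$. For $t>1-T$, the substitution $q=g(t)$ turns $\bar y(t)\dd t$ into $\alpha e^{-q}\dd q$. Hence, for all $a\ge0$,
\begin{equation}\label{eq:schedule}
\int_0^1\bar y(t)\dd t=m,\qquad\int_0^1\bar y(t)\min\{a,g(t)\}\dd t=\alpha(1-e^{-a}).
\end{equation}

Fix a small $\delta>0$. Let $Q=\ln(1/\delta)$ and $\bar g=\min\{g,Q\}$, with $\bar g(1)=Q$. The rule uses $Mn$ samples and the ranks $r_i=\lceil M(\bar g(i/n)+\delta)\rceil$, for a large integer $M\ge1/\delta$. Let $q_i$ be the $r_i$th smallest quantile of a sample.

The number of samples with quantile at most $a/n$ has mean $Ma$ and variance at most $Ma$. Apply Chebyshev's inequality at the multiples of $\delta/2$ and use monotonicity in $a$. If $M$ is a large enough constant, then with probability at least $1-\delta$ this number differs from $Ma$ by less than $M\delta$ for all $a\le Q+3\delta$. In that case
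\[
\bar g(i/n)\le nq_i\le\bar g(i/n)+3\delta\qquad\text{for all }i.
\]
Condition on such samples. For large $n$ and $t\in((i-1)/n,i/n)$,
\[
\Pr[\tau\ge i]=\prod_{j<i}(1-q_j)\ge\exp\Bigl(-\int_0^t\bar g-3\delta-O(1/n)\Bigr)\ge e^{-4\delta}\bar y(t).
\]
By \eqref{eq:schedule}, $\E[\min\{\tau,n\}]\ge e^{-4\delta}mn$. Moreover, for $v\ge0$ and $p=\Pr[X_1>v]$,
\begin{align*}
\Pr[X_\tau>v]&=\sum_i\Pr[\tau\ge i]\min\{p,q_i\}
\ge e^{-4\delta}\int_0^1\bar y(t)\min\{np,Q,g(t)\}\dd t\\
&\ge e^{-4\delta}(1-\delta)\alpha(1-e^{-np})
\ge e^{-4\delta}(1-\delta)^2\alpha\bigl(1-(1-p)^n\bigr).
\end{align*}
For $p\le\delta$ the last step uses $(1-p)^n\ge e^{-np/(1-\delta)}$ and concavity. For $p>\delta$ it holds once $e^{-n\delta}\le\delta$. Integrating over $v$ and removing the conditioning proves the lemma for small $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:long}}

We cut the stream into a constant number of random blocks and run the simple rule on the block maxima. This removes the need for a counter. We then forget all maxima that are far below the largest one, so that the others can share one exponent.

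Choose a small $\delta>0$, then large constants $N$ and $D$, and let $n$ be large compared to these. Round every item down to its $D$ most significant bits. This loses a factor of at most $1-2^{1-D}$, and from now on $F$ denotes the rounded distribution.

\paragraph{Blocks.}
Suppose for the moment that samples and values are both in unlimited supply. After each item, end the current block with probability $\rho=(1+\delta)N/n$. Form one block of samples for each sample of the simple rule for $N$ values, and form $N$ blocks of values starting at $X_1$. Block $j$ has a maximum $Z_j$ and receives an independent priority $V_j$. The pairs $(Z_j,V_j)$ are i.i.d.

If step $i$ is not skipped, let $(z,V)$ be the $r_i$th largest pair in $J_i$, and let $q_i$ be its quantile with respect to the law of these pairs. In the $i$th value block we accept the first item $x$ with $(x,V_i)>(z,V)$. We stop in this block exactly when the simple rule stops at $Z_i$.

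Condition on everything before block $i$, and suppose the block is reached. We claim that our expected reward in it is at least $1-q_i$ times that of the simple rule. For $v<z$, both rules collect more than $v$ with probability $q_i$. For $v\ge z$, we accept every inspected item above $v$. So if $I$ is the number of items we inspect in the block, we collect more than $v$ with probability $\Pr[X_1>v]\,\E[I]$. Now $\rho\,\E[I]$ is the probability that we inspect the last item of the block, which is at least $1-q_i$. Also $\Pr[Z_i>v]\le\Pr[X_1>v]/\rho$. Integrating over $v$ proves the claim.

We have $\Pr[q_i>\delta]\le\Pr[\mathrm{Bin}(\lceil N/K\rceil,\delta)<K]=o(1/N)$. Steps with $q_i>\delta$ therefore contribute only $o(1)\,\E[Z_1]$ to the reward of the simple rule. Our reward is thus at least $((1-\delta)\alpha-o(1))$ times the expected maximum of the $N$ value blocks, where $o(1)$ refers to $N\to\infty$.

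The total length $A$ of the value blocks is independent of the items, and has mean $n/(1+\delta)$ and variance at most $n^2/N$. By \eqref{eq:concave}, the expected maximum of these blocks is at least
\[
\E[\min\{1,A/n\}]\,\OPT\ge(1-\delta-N^{-1/2})\,\OPT.
\]

\paragraph{The Finite Stream.}
Let $B$ be the event that the value blocks need more than $n$ items or the sample blocks more than $\lfloor\beta n\rfloor$. By Chebyshev's inequality $\Pr[B]=O_{\beta,\delta}(1/N)$. Outside $B$ the procedure runs unchanged on the real stream, ignoring surplus items. The event $B$ depends only on the coins. By \eqref{eq:concave} and the Cauchy--Schwarz inequality, the reward lost on $B$ is at most
\[
\E[\one_B\max\{1,A/n\}]\,\OPT\le\sqrt{3\Pr[B]}\;\OPT.
\]

\paragraph{Forgetting.}
Let $\bar x$ be the largest item seen so far in any block. Keep the running maximum of a block only while it is at least $2^{-D}\bar x$, and reject every value below $2^{-D}\bar x$. Any other value exceeds all forgotten maxima. For such a value we can still decide whether fewer than $r_i$ pairs in $J_i$ exceed it.

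The modified rule accepts the same item as before, unless that item is less than $2^{-D}$ times the maximum of the stream. By \eqref{eq:concave} the loss is at most $2^{-D}(1+\beta)\OPT$. For suitable $\delta$, $N$, and $D$, all losses together are at most $\eps\,\OPT$.

There are at most $(w+1)2^D$ possibilities for $\bar x$. Given $\bar x$, each block has at most $(D+1)2^D+1$ possible records. The index of the current block, the relative order of the priorities, and the choices $(r_i,J_i)$ take a constant number of bits. The rule thus has $O(w)$ states.\qed

\subsection{Proof of Theorem~\ref{thm:short}}

Choose $\alpha'\in(\alpha,\alpha^*)$ with $c':=c(\alpha')\le c(\alpha)+\eps/3$, and let $m'=m(\alpha')$. Fix an integer $d\ge6/\eps$, a small $\delta>0$, an integer $M\ge d/\delta$, and an integer $D$ with $2^{1-D}dM\le\delta$.

The \emph{level} $\lambda(x)\in\{0,\dots,w\}$ of an item is its binary length, with $\lambda(0)=0$. We write levels with $d$ digits in base $b=\lceil(w+1)^{1/d}\rceil$. We first describe and analyze the rule without regard to memory.

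\paragraph{The Rule.}
The rule finds a level $\theta$ digit by digit, starting with the most significant one. In phase $i\in[d]$ it reads $Mn$ new samples. Let $\phi_i(x)$ be the $i$th digit of $\lambda(x)$ if the earlier digits are $\theta_1,\dots,\theta_{i-1}$, and zero otherwise. The digit $\theta_i$ is the maximum of $\phi_i$ over the samples of the phase.

Call $x$ \emph{high} if $\lambda(x)>\theta$. Let $\hat x=0$ for high items, and $\hat x=2^{\theta-D}\lfloor2^{D-\theta}x\rfloor$ for all others. At the start, the rule draws a uniformly random set $I\subseteq[d]$ of size $\lceil c'd\rceil$. A high item is \emph{recognized} if the first digit in which its level differs from $\theta$ has its index in $I$. Given $\theta$, each high item is recognized with probability at least $c'$.

Using new samples, run the rule of Lemma~\ref{lem:patient} with parameters $\alpha'$ and $\delta$ on the items $\hat x$. Let $\tau_0$ be its stopping time. Our rule stops at $\tau_0$ or at the first recognized value, whichever comes first.

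\paragraph{The Guarantee.}
Define the following functions of $\theta$:
\[
\pi=n\Pr[X_1\text{ is high}\mid\theta],\qquad
R=n\,\E[X_1\one\{X_1\text{ is high}\}\mid\theta],\qquad
\zeta=2^{\theta-D}\one\{\theta\ge1\}.
\]
An item is high exactly if $\phi_i(x)>\theta_i$ for some $i$. For a fresh item and a fixed $i$, this has probability at most $1/(Mn+1)$ by symmetry. Hence $\E[\pi]\le d/M\le\delta$. If $\theta\ge1$, the sample that supplied its last nonzero digit has level at least $\theta$, and so is at least $2^{\theta-1}$. By \eqref{eq:concave}, $\E[\zeta]\le2^{1-D}dM\,\OPT\le\delta\,\OPT$.

Now condition on $\theta$, and let $\hat P=\E[\max_t\hat X_t]$. Then $\hat P+R\ge\OPT-\zeta$. If $\tau\ne\tau_0$, some $X_t$ with $t<\tau_0$ is high. The later values are independent of $X_t$, so a union bound over $t$ gives
\[
\E[\hat X_\tau]\ge\E[\hat X_{\tau_0}]-\pi\,\OPT\ge(\alpha'-\delta)\hat P-\pi\,\OPT.
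\]
Similarly, $\E[\min\{\tau,n\}\mid I]\ge(m'-\delta-\pi)_+\,n$ for every $I$. Given $I$, the reward from recognized values equals
\[
\E[\min\{\tau,n\}\mid I]\cdot\E[X_1\one\{X_1\text{ is recognized}\}\mid I].
\]
Since $c'm'=\alpha'$ and $c'\le1$, its average over $I$ is at least $(\alpha'-\delta-\pi)_+R$. Recognized values have $\hat x=0$, so the two contributions add up:
\[
\E[X_\tau\mid\theta]\ge(\alpha'-\delta-\pi)_+(\hat P+R)-\pi\,\OPT\ge(\alpha'-\delta-2\pi)\OPT-\zeta.
\]
Averaging over $\theta$ gives guarantee $\alpha'-4\delta$.

\paragraph{The Memory.}
The rule stores its position in the stream, the set $I$, the digits $\theta_i$ for $i\in I$, and the digit being computed. For Lemma~\ref{lem:patient} it stores the $K$ largest pairs among the samples, representing $\hat x$ by the integer $2^{D-\theta}\hat x<2^D$. Priorities are cut to $\lceil3\log n\rceil$ bits. Two of them collide with probability $O(1/n)$, independently of the items, which costs $O(1/n)\,\OPT$.

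Every other use of $\theta$ is an equality test against one of its prefixes. This is clear for computing $\phi_i$ and for recognizing high values. The integer $2^{D-\theta}\hat x$ is zero unless $\theta=\lambda(x)+j$ for some $0\le j<D$, and in that case it is determined by $x$ and $j$.

We carry out these tests modulo a random prime $p$. The rule stores $p$ and the residues of the $d$ prefixes of $\theta$. Each residue is obtained from the previous one and the new digit. For a fixed stream and fixed other random choices, the exact rule makes $O(n)$ tests on integers of size $O(w)$. A nonzero difference of two such integers has $O(\log w)$ prime factors. Draw $p$ uniformly from the first $\lceil C'n\log w\rceil$ primes, for a large constant $C'$. With probability at least $1-\delta$ all tests are then answered correctly, so the expected reward falls by a factor of at most $1-\delta$. For small $\delta$ and large $n$ the guarantee is at least $\alpha$.

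Since $\log p=O(\log n+\log\log w)$, the number of bits is at most
\[
(\lceil c'd\rceil+1)\log b+O(\log n+\log\log w)\le(c(\alpha)+\eps)\log w+C\log n.
\]
This proves Theorem~\ref{thm:short}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

If $n\ge\sqrt w$, then $h=\log w$ in Theorem~\ref{thm:lower}, which gives the lower bound in (i). For the upper bound, apply Theorem~\ref{thm:long} to the rule of Lemma~\ref{lem:patient} for $\alpha^*$, taking $\eps=(\alpha^*-\alpha)/2$ in both.

For (ii), fix a small $\eps>0$. For large $n$, Theorems~\ref{thm:lower} and~\ref{thm:short} give
\[
(c(\alpha)-\eps)\log w-C\le s(\alpha,n,w)\le(c(\alpha)+\eps)\log w+C\log n.
\]
Divide by $\log w$, pass to the limit, and let $\eps$ tend to zero.\qed

\end{document}
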